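\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{When Can Signalling Competition Destroy Social Welfare?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the signalling competition of Polevoy, Smorodinsky and Tennenholtz, each of $S\ge2$
sellers partitions $G$ equally likely variants of a good, and buyers with binary valuations
then choose whose second price auction to attend. An example built from the identity matrix
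shows that equilibrium welfare can fall to $1/G$ of the welfare under a monopoly. We prove
that, for a fixed number of sellers, every such collapse contains this example: the ratio
can tend to zero only if the valuation matrix has an identity submatrix covering almost all
the demanded variants. Among markets in which every identity submatrix misses at least a
fraction $\delta$ of these variants, the worst ratio is $\min\{\delta^2,\delta/S\}$, up to
factors polylogarithmic in $1/\delta$. Consequently the ratio is $\Omega(1/S)$ in every
equilibrium once the good has a single binary attribute that no buyer cares about. We also
deduce that every market in the model has some equilibrium with ratio $\Omega(1/S)$, which
is the best possible order.
\end{abstract}

\section{Introduction}

An example in which competition lowers welfare calls for an explanation. One would like to
know which feature of the market is responsible, and whether markets without that feature
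are safe. We take up this question for sellers who compete through the information they
release.

The setting is the \emph{signalling competition} of Polevoy, Smorodinsky and Tennenholtz
\cite{PST}, which extends the single seller model of Emek et al.\ \cite{Emek} (see also Bro
Miltersen and Sheffet \cite{BMS}). Each of $S$ publishers sells an ad opportunity, drawn
uniformly from $G$ variants. Each advertiser values each variant at $0$ or $1$. The
publishers announce partitions of the variants, and each advertiser joins one publisher. A
publisher then reveals which block of her partition contains the realized variant, and runs
a second price auction.

It is shown in \cite{PST} that the welfare in a subgame perfect equilibrium can be $1/G$
times the welfare under a revenue maximizing monopolist, and that this is the worst case
when there are at least $S$ buyers, all with positive demand. The valuation matrix in their
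example is a stack of identity matrices, so every buyer wants exactly one variant. The
sellers disclose nothing. A seller who tries a finer partition attracts one buyer for each
block and earns nothing.

Is this example the only way for welfare to collapse? One might expect many others. Demands
may overlap in any pattern and there may be exponentially many buyers. Moreover, the buyers
move after seeing the partition, and may coordinate on whichever of their equilibria is
worst for a deviating seller.

We show that every collapse nevertheless contains the example. Let $\delta$ be the fraction
of demanded variants missed by a largest identity submatrix of the valuation matrix. Every
equilibrium attains at least $\min\{\delta^2,\delta/S\}$ times the monopoly welfare, up to a
factor polylogarithmic in $1/\delta$, whatever the numbers of variants and buyers. Two
families of markets show that both terms are needed. In particular, the right exponent of
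$\delta$ in a duopoly is $2$.

A nearly spanning identity submatrix is a demanding requirement. It fails when the demanded
variants outnumber the buyers by one percent. It also fails when the description of an ad
opportunity includes one binary attribute that is irrelevant to all advertisers. In these
markets the guarantee $1/G$ is replaced by $\Omega(1/S)$, and a loss of that order can occur
just because the buyers are divided among $S$ auctions. The same theorem shows that
\emph{every} market has some equilibrium with ratio $\Omega(1/S)$.

The proof is combinatorial. In a poor equilibrium, every partition can be answered by a set
of buyers who realize almost all its value and almost never bid against each other. By
testing the buyers with partitions that are partly greedy and partly random, we show that
every set of variants is close to a union of demand sets. An entropy argument then extracts
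the identity submatrix. We borrow three techniques: Vetta's analysis of games with marginal
contribution utilities \cite{Vetta}, Marton's coupling method \cite{Marton}, and the device
of hiding a set inside a random superset, from Alweiss et al.\ \cite{ALWZ} and the
information theoretic versions of their argument \cite{Rao,Tao}.

Other work on competitive disclosure concerns different games. Troncoso-Valverde \cite{TV}
gives conditions under which two competing auctioneers release all their information.
Banerjee et al.\ \cite{BMSW} prove a constant price of anarchy for senders with independent
qualities who compete to be selected by one receiver. For the present game the closest
results we know are those of \cite{PST}. Since a partition is also a way of bundling goods
for additive bidders, as in Ghosh et al.\ \cite{Ghosh}, our results can equally be read as
statements about competing bundlers.

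\subsection{Organization}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:spe} turns a poor equilibrium
into a property of the valuation matrix, and Section~\ref{sec:structure} shows that this
property forces a large identity submatrix. Section~\ref{sec:competition} presents the two
families of examples and the welfare guarantee. Section~\ref{sec:versus} makes the
comparison with a monopoly, for the worst and the best equilibrium, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Model}\label{sec:model}

\subsection{Definitions}

A market consists of finite sets $S$ of sellers, $B$ of buyers and $G$ of variants, and a
matrix $V=(v_b^g)\in\{0,1\}^{B\times G}$. The letters $S,B,G$ also stand for the sizes of
these sets, and $S\ge2$ unless we speak of a monopoly. The \emph{demand set} of buyer $b$ is
$D_b=\{g:v_b^g=1\}$. For $A\subseteq B$ put $D(A)=\bigcup_{b\in A}D_b$. The set of demanded
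variants is $\Omega=D(B)$, and we assume throughout that $n=|\Omega|\ge1$.

For $P\subseteq G$, let $V_1(A,P)$ and $V_2(A,P)$ be the largest and second largest entries
of the list $(|D_b\cap P|)_{b\in A}$, a missing entry being $0$. For a partition $\sigma$ of
$G$ put
\[
\Phi_\sigma(A)=\sum_{P\in\sigma}V_1(A,P),\qquad
\Rev_\sigma(A)=\sum_{P\in\sigma}V_2(A,P),\qquad
\Gap_\sigma(A)=\Phi_\sigma(B)-\Phi_\sigma(A).
\]

The sellers choose partitions simultaneously. The buyers observe them and simultaneously
choose one seller each. Variants are uniformly distributed and bids are truthful. We
multiply all utilities by $G$, so a seller with partition $\sigma$ and buyers $A$ earns
$\Rev_\sigma(A)$, and a buyer $b\in A$ obtains
\begin{equation}\label{eq:marginal}
u_b=\sum_{P\in\sigma}\max\{|D_b\cap P|-V_2(A,P),0\}
=\Phi_\sigma(A)-\Phi_\sigma(A\setminus\{b\}).
\end{equation}
The utilities of this seller and her buyers add up to $\Phi_\sigma(A)$.

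In a \emph{subgame perfect equilibrium} (SPE) $(\pi,f)$, the buyers play a Nash equilibrium
$f(\tau)$ after every tuple $\tau$ of partitions, and $\pi$ is a Nash equilibrium of the
resulting game among the sellers. Both may be mixed. The SPE is \emph{semi-pure} if the
buyers' strategies are pure. By \eqref{eq:marginal}, the sum $\sum_s\Phi_{\tau_s}(A_s)$ is a
potential for the buyers' subgame, where $A_s$ is the set of buyers at $s$. Hence every
subgame has a pure equilibrium \cite[Section 3]{PST}.

\begin{definition}
Let $\nu(V)$ be the largest $k$ for which there are buyers $b_1,\dots,b_k$ and variants
$g_1,\dots,g_k$ such that $b_i$ demands $g_j$ if and only if $i=j$. We call such a
configuration an \emph{identity submatrix}. The \emph{deficiency} of $V$ is
$\delta(V)=1-\nu(V)/n$.
\end{definition}

The market of \cite[Example 5.1]{PST} has deficiency $0$.

\subsection{Social Welfare}

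Social welfare is the probability that a good goes to a buyer who wants it, averaged over
the sellers:
\[
SW(\pi,f)=\frac1{SG}\,\E\sum_{s\in S}\Phi_{\tau_s}(A_s),\qquad \tau\sim\pi.
\]
It never exceeds $n/G$. We write $\hat\pi$ for any revenue maximizing strategy of a
monopolist facing the same $V$. By \cite[Theorem 4.3]{PST}, such a strategy obtains at least
a third of the optimal single seller welfare, so
\begin{equation}\label{eq:monopoly}
\frac{n}{3G}\le SW(\hat\pi)\le\frac nG.
\end{equation}

Below, $c$ and $C$ denote positive absolute constants, which may change between statements
and are not optimized. We often use that an $a$-element set has at most $(ea/x)^x$ subsets
of size at most $x$, for real $0<x\le a$.

\section{Subgame Perfect Equilibria with Low Welfare}\label{sec:spe}

\begin{definition}
For $\eta>0$, the matrix $V$ is \emph{$\eta$-evasive} if the following hold.
\begin{itemize}
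\item[(E1)] There is $H\subseteq\Omega$ with $|H|\le\eta n$ such that every demand set not
contained in $H$ has size at most $\eta^2n$.
\item[(E2)] For every partition $\sigma$ of $G$ there is $A\subseteq B$ with
$\Gap_\sigma(A)\le\eta n$ and $\Rev_\sigma(A)\le\eta^2n$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:evasive}
If some SPE has $SW(\pi,f)=\varepsilon n/G$, then $V$ is $\eta$-evasive for
$\eta=\max\{\sqrt{2\varepsilon},\,2S\varepsilon\}$.
\end{theorem}

We first look at a single subgame. Let $w(\tau)$ and $R(\tau)$ be the expectations of
$\sum_s\Phi_{\tau_s}(A_s)$ and $\sum_s\Rev_{\tau_s}(A_s)$ under the equilibrium $f(\tau)$.
Part (a) of the next lemma is Vetta's argument \cite{Vetta}.

\begin{lemma}\label{lem:subgame}
For every tuple $\tau$ of partitions:
\begin{itemize}
\item[(a)] $\sum_s\Phi_{\tau_s}(O_s)\le2w(\tau)-R(\tau)$ for all pairwise disjoint sets
$O_s\subseteq B$;
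\item[(b)] $\E\Gap_{\tau_s}(A_s)\le\E\sum_{t\ne s}\Phi_{\tau_t}(A_t)$ for every seller $s$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Delta_{b,s}=\Phi_{\tau_s}(A_s\cup\{b\})-\Phi_{\tau_s}(A_s)$. Buyer $b$ does not gain
by always choosing $s$, so \eqref{eq:marginal} gives
$\E\Delta_{b,s}\le\E[u_b\mathbf 1_{b\notin A_s}]\le\E u_b$. Comparing maxima block by block,
\[
\Phi_{\tau_s}(O)\le\Phi_{\tau_s}(A_s)+\sum_{b\in O}\Delta_{b,s}
\qquad\text{for every }O\subseteq B.
\]
For (a), take $O=O_s$, sum over $s$, and use $\sum_b\E u_b=w(\tau)-R(\tau)$. For (b), take
$O=B$ and use $\sum_{b\notin A_s}u_b\le\sum_{t\ne s}\Phi_{\tau_t}(A_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:evasive}]
For $\tau\sim\pi$ we have $\E w(\tau)=S\varepsilon n$. Take the $S$ buyers with the largest
demand sets, or all buyers if there are fewer, and place them at different sellers. By
Lemma~\ref{lem:subgame}(a), the sizes of their demand sets sum to at most $2S\varepsilon n$.
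In particular $\varepsilon>0$, and every other demand set has size at most $2\varepsilon n$.
This gives (E1), with $H$ the union of the chosen sets.

Fix $\sigma$, and let $s$ be a seller of least expected revenue. Let $(A'_t)$ be the buyers'
response to $(\sigma,\tau_{-s})$. The deviation to $\sigma$ is unprofitable, so
$S\,\E\Rev_\sigma(A'_s)\le\E R(\tau)$. Apply part (b) of the lemma at $(\sigma,\tau_{-s})$,
and then part (a) at $\tau$:
\[
\E\Gap_\sigma(A'_s)\le\E\sum_{t\ne s}\Phi_{\tau_t}(A'_t)\le2S\varepsilon n-\E R(\tau).
\]
Adding the two inequalities, some realization $A$ of $A'_s$ satisfies
$\Gap_\sigma(A)+S\Rev_\sigma(A)\le2S\varepsilon n$. This gives (E2).
\end{proof}

\section{The Structure of Evasive Markets}\label{sec:structure}

\begin{theorem}\label{thm:structure}
If $0<\eta\le1$ and $V$ is $\eta$-evasive, then $\delta(V)\le5250\,\eta\ln^3(e/\eta)$.
\end{theorem}

In words, if small buyers can serve every partition without competing, then $V$ contains an
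identity matrix on almost all demanded variants. The proof has two steps.

\subsection{Approximating a set of variants}

Let $\mu_p$ be the law of a random subset of a finite ground set that contains each element
independently with probability $p$. We need a concentration inequality of the kind developed
by Talagrand \cite{Talagrand}, and include a proof by Marton's method \cite{Marton}.

\begin{lemma}\label{lem:coupling}
Let $0<p\le1/2$, let $\F$ be a nonempty family of subsets of the ground set, and let
$Z\sim\mu_{2p}$. Then $\E\min_{F\in\F}|F\setminus Z|\le\ln(1/\mu_p(\F))$.
\end{lemma}

\begin{proof}
Let $\kl(q\|p)$ be the relative entropy between Bernoulli laws. For $p'=ep/(1+(e-1)p)$ we
have $0\le\kl(q\|p')=\kl(q\|p)-q+\ln(1+(e-1)p)$. Therefore $\max\{q-2p,0\}\le\kl(q\|p)$.

Generate $F$ from $\mu_p(\cdot\mid\F)$ one element at a time, and let $q_i$ be the
conditional probability that $i\in F$ given the earlier decisions. Using independent uniform
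variables $\xi_i\in[0,1]$, put $i$ in $F$ if $\xi_i<q_i$, and in $Z$ if $\xi_i<2p$. Then
$Z\sim\mu_{2p}$, and by the chain rule for relative entropy,
\[
\E|F\setminus Z|=\sum_i\E\max\{q_i-2p,0\}\le\sum_i\E\kl(q_i\|p)=\ln(1/\mu_p(\F)).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:approx}
Let $V$ be $\eta$-evasive, with $\eta\le1/2$. Then $\eta^2n\ge1$, and for every
$X\subseteq\Omega$ there is $A^*\subseteq B$ with
$|X\mathbin{\triangle}D(A^*)|\le250\,\eta n\ln(e/\eta)$.
\end{lemma}

The idea is to partition $X$ so that the buyers must cover it, and to partition its
complement at random. The responding buyers may well cover the complement too. However, they
split into groups, each of which uses only a sparse and nearly random part of the
complement. Lemma~\ref{lem:coupling} lets us replace the groups by others, all of which use
nearly the same sparse part.

\begin{proof}
Put
\[
\lambda=\ln(e/\eta),\quad r=\lfloor\eta^2n\rfloor,\quad m=\lceil1/\eta\rceil,\quad
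p=1/m,\quad N=5rm,\quad\kappa=19r\lambda.
\]
Since $H\ne\Omega$, (E1) gives a nonempty demand set of size at most $\eta^2n$. Hence
$r\ge1$ and $r\ge\eta^2n/2$. Also $p\le\eta$, $N\le10\eta n$ and $2r\le\eta n$.

\medskip\noindent\textbf{Step 1: partitioning $X$.}
Repeatedly remove from $X$ a largest set that has size at most $m$ and lies inside a single
demand set. Call the removed sets \emph{bundles}. A demand set contains at most one bundle of
size less than $m$: if it contained two, the earlier one could have been enlarged by an
element of the later one.

A \emph{target} is a union of bundles with some variants deleted, where the number of
bundles plus the number of deleted variants is at most $4r$. There are at most
$(2en/(4r))^{4r}\le(e/\eta^2)^{4r}\le e^{8r\lambda}$ targets. For a target $Y$ let
\[
\F_Y=\{F\subseteq\Omega\setminus X:\ Y\subseteq D(A)\subseteq X\cup F
\text{ for some }A\subseteq B\}.
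\]

\medskip\noindent\textbf{Step 2: partitioning the complement.}
Place each variant of $\Omega\setminus X$ independently and uniformly in one of $N$ numbered
\emph{cells}. For a set $J$ of $5r$ cell numbers, let $\Omega_J$ be the union of these
cells. It has law $\mu_p$ on $\Omega\setminus X$. There are at most
$(em)^{5r}\le e^{10r\lambda}$ sets $J$, and so fewer than $e^\kappa/4$ pairs $(Y,J)$. We
claim that the cells can be chosen so that, for all targets $Y$ and all $J$,
\begin{equation}\label{eq:cells}
\Omega_J\in\F_Y\ \Longrightarrow\ \mu_p(\F_Y)\ge e^{-\kappa},
\qquad\text{and}\qquad|\Omega_J|\le2\eta n+\kappa.
\end{equation}
The families $\F_Y$ do not depend on the cells, so a given pair violates the implication
with probability at most $e^{-\kappa}$. Since $\E e^{|\Omega_J|}\le e^{2pn}$, a given $J$
violates the size bound with probability at most $e^{-\kappa}$. A union bound proves the
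claim. Fix such cells.

\medskip\noindent\textbf{Step 3: the buyers' response.}
Let $\sigma$ consist of the bundles, the cells and $G\setminus\Omega$, omitting empty sets,
and take $A$ from (E2). Call a cell \emph{contested} if it meets the demand sets of two or
more buyers of $A$. Each contested cell yields revenue at least $1$, so there are at most
$r$ of them. By \eqref{eq:cells}, their union $Z_0$ has size at most $2\eta n+\kappa$.

For a bundle $P$ put $\gamma(P)=|P|-V_1(A,P)$. Since $V_1(B,P)=|P|$, we have
$\sum_P\gamma(P)\le\eta n$. If $\gamma(P)\le|P|/2$, assign $P$ to one buyer of $A$ who
attains $V_1(A,P)$. Let $Y_b$ be the part of $D_b$ in the bundles assigned to $b$. The sets
$Y_b$ miss at most $2\gamma(P)$ variants of each bundle $P$.

Call $b\in A$ \emph{small} if $|D_b|\le r$. The other demand sets lie in $H$, so the sets
$Y_b$ of the small buyers cover all but at most $3\eta n$ variants of $X$. Call a small
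buyer \emph{active} if her demand set meets an uncontested cell. There are at most $N$
active buyers. The demand sets of the inactive small buyers lie in $X\cup Z_0$.

\medskip\noindent\textbf{Step 4: grouping the active buyers.}
The \emph{load} of an active buyer $b$ is the number of uncontested cells that meet $D_b$,
plus the sum of $1+\gamma(P)$ over the bundles assigned to her. For such a bundle, both $1$
and $\gamma(P)$ are at most $|P\cap D_b|$. Her load is therefore at most
$|D_b\setminus X|+2|Y_b|\le2r$.

In the total load, cells contribute at most $N$ and the terms $\gamma(P)$ at most $\eta n$.
It remains to count the bundles assigned to active buyers. At most $\eta n$ have size $m$,
and at most $\eta n$ have $\gamma(P)>0$. Each of the others has size less than $m$ and lies
in its buyer's demand set, so by Step~1 there are at most $N$ of them. The total load is
thus at most $2N+3\eta n\le23\eta n$.

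Form groups by adding active buyers one at a time, closing a group once its load reaches
$2r$. Each group has load at most $4r$, and the number $L$ of groups satisfies
$L\le23\eta n/(2r)+1\le12\eta n/r$. Let $Y^i$ be the union of the sets $Y_b$ in group $i$.
It is a target. The demand sets of the group meet at most $4r$ uncontested and $r$ contested
cells, so $\Omega_J\in\F_{Y^i}$ for some $J$. By \eqref{eq:cells},
$\mu_p(\F_{Y^i})\ge e^{-\kappa}$.

\medskip\noindent\textbf{Step 5: replacing the groups.}
Apply Lemma~\ref{lem:coupling} to all the families $\F_{Y^i}$ with the same
$Z\sim\mu_{2p}$. By linearity of expectation, there are a set $Z$ and sets
$F_i\in\F_{Y^i}$ with
\[
\Bigl|\bigcup_iF_i\Bigr|\le|Z|+\sum_i|F_i\setminus Z|\le2\eta n+L\kappa
\le2\eta n+228\,\eta n\lambda.
\]
Choose $A^i\subseteq B$ with $Y^i\subseteq D(A^i)\subseteq X\cup F_i$. Let $A^*$ consist of
all the $A^i$ and the inactive small buyers. Then $|X\setminus D(A^*)|\le3\eta n$ and
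$D(A^*)\setminus X\subseteq Z_0\cup\bigcup_iF_i$. As $\kappa\le10\eta n\lambda$,
\[
|X\mathbin{\triangle}D(A^*)|\le7\eta n+\kappa+228\,\eta n\lambda\le250\,\eta n\lambda.\qedhere
\]
\end{proof}

\subsection{Extracting an identity submatrix}

The number $\nu(V)$ is the VC dimension of the family $\{D(A):A\subseteq B\}$. As
$\eta\to0$, Lemma~\ref{lem:approx} shows that this family has $2^{(1-o(1))n}$ members. From
this count the Sauer--Shelah lemma gives only $\nu(V)\ge(1/2-o(1))n$, so a different
argument is needed.

\begin{lemma}\label{lem:identity}
Let $1\le\rho\le n$. Suppose that for every $X\subseteq\Omega$ there is $A\subseteq B$ with
$|X\mathbin{\triangle}D(A)|\le\rho$. Then $n-\nu(V)\le21\rho\ln^2(en/\rho)$.
\end{lemma}

\begin{proof}
Say that $Z\subseteq\Omega$ \emph{settles} $g$ if $g\in Z$, or if some buyer has
$g\in D_b\subseteq Z\cup\{g\}$. Enlarging $Z$ preserves this property. If $Z$ settles all of
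$\Omega$, then $\Omega\setminus Z$ is the set of variants of an identity submatrix, so
$n-\nu(V)\le|Z|$.

Put $\Lambda=\ln(en/\rho)\ge1$, $h=\rho\Lambda$ and $k=\lceil4h\rceil\le5h$. We claim that
for every $T\subseteq\Omega$ with $|T|\ge2k$, some set of size at most $2k+\rho$ settles all
but at most $|T|/e$ variants of $T$.

At most $e^h$ subsets of $\Omega$ have size at most $\rho$. So there is one such set $M$ for
which the family
\[
\F=\{X\subseteq T:\ |X|=k,\ X\mathbin{\triangle}M=D(A)\text{ for some }A\subseteq B\}
\]
has at least $e^{-h}\binom{|T|}k$ members. Choose $X\in\F$ uniformly, then a uniform
$k$-subset $Y$ of $T\setminus X$, and put $Q=X\cup Y$. Let $I(Q)$ be the union of the
members of $\F$ contained in $Q$. Writing $\Ent$ for Shannon entropy with natural logarithms,
\[
\Ent(X\mid Q)=\Ent(X,Y)-\Ent(Q)
\ge\ln\frac{|\F|\binom{|T|-k}{k}}{\binom{|T|}{2k}}\ge\ln\binom{2k}k-h.
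\]
On the other hand $X\subseteq I(Q)$ and $\binom{2k-i}k\le2^{-i}\binom{2k}k$, so
\[
\Ent(X\mid Q)\le\ln\binom{2k}k-(\ln2)\,\E|Q\setminus I(Q)|.
\]
Hence $\E|Q\setminus I(Q)|\le h/\ln2$. For a uniform element $g$ of $Y$, it follows that
\[
\Pr[g\notin I(Q)]\le\frac{h}{k\ln2}\le\frac1{4\ln2}<\frac1e.
\]
Given $X$ and $Y\setminus\{g\}$, the variant $g$ is uniform on $T\setminus Q'$, where
$Q'=Q\setminus\{g\}$. We can therefore fix $Q'$ so that $g\in I(Q'\cup\{g\})$ for all but at
most $|T|/e$ variants $g\in T\setminus Q'$. For each such $g$ there is $X'\in\F$ with
$g\in X'\subseteq Q'\cup\{g\}$. If $g\notin M$, then $X'\mathbin{\triangle}M$ is a union of
demand sets that contains $g$ and lies in $Q'\cup M\cup\{g\}$. Thus $Q'\cup M$ settles $g$,
whether or not $g\in M$. The claim follows.

Apply the claim repeatedly to the set of unsettled variants, until fewer than $2k$ remain.
Since $2k\ge\rho$, this takes at most $\Lambda$ rounds. Let $Z$ be the union of the sets
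obtained and the remaining variants. It settles all of $\Omega$, and
$|Z|\le\Lambda(2k+\rho)+2k\le21\rho\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\rho=250\,\eta n\ln(e/\eta)$. If $\rho>n$, the asserted bound exceeds $1$. Otherwise
$\eta\le1/2$, and Lemma~\ref{lem:approx} gives both $\rho\ge1$ and the hypothesis of
Lemma~\ref{lem:identity}. Since $\ln(en/\rho)\le\ln(e/\eta)$, the theorem follows.
\end{proof}

\section{Social Welfare in a Competition}\label{sec:competition}

We start with two examples of low welfare at positive deficiency. In both, every seller
discloses nothing, that is, uses the partition $\{G\}$. As in \cite[Example 5.1]{PST}, we
specify the buyers' choices on the equilibrium path and after a deviation by one seller. In
all other subgames they play any pure equilibrium.

\begin{example}\label{ex:linear}
Let $x,k\ge1$ and $G=x+k$. One large buyer demands the first $x$ variants. Each of the other
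$k$ variants has $2S$ \emph{unit buyers}, who demand only that variant. Here $n=G$,
$\nu(V)=k+1$ and $\delta(V)=(x-1)/G$.

On the path the large buyer is alone at seller $1$, and every other seller has at least two
unit buyers. A deviating seller receives the large buyer and, for each block that avoids the
first $x$ variants, one unit buyer of a variant in that block. The remaining unit buyers go
to the other sellers, at least two to each.

In each of these assignments, every buyer either obtains her full value $|D_b|$ or would
obtain $0$ at every seller. A deviating seller earns $0$. So this is an SPE, and its welfare
is $(x+S-1)/(SG)$.
\end{example}

The second example has welfare roughly quadratic in the deficiency. It rests on a routine
random construction, like those used for dispersers.

\begin{lemma}\label{lem:links}
Let $d\ge2$ be an integer and $j=\lceil7+3\log_2d\rceil$. Let $T$ and $U$ be disjoint sets
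of sizes $d^3$ and $d^4$. One can give each $g\in T$ a nonempty family of subsets of $U$,
called its \emph{links}, each of size at most $j$, such that for every $Z\subseteq U$:
\begin{itemize}
\item[(L1)] if $|Z|\ge d^3$, then fewer than $d^2$ elements of $T$ have no link inside $Z$;
\item[(L2)] if $|Z|\le d^3/2$, then fewer than $d^3/2$ elements of $T$ have a link inside $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
Independently for each $g$, draw $2d^{j+2}$ links, each the set of values of $j$ independent
uniform draws from $U$. If $|Z|\ge d^3$, a given $g$ has no link in $Z$ with probability at
most $e^{-2d^2}$. A union bound over $Z$ and over $d^2$-subsets of $T$ shows that (L1) fails
with probability at most $4^{d^4}e^{-2d^4}<1/2$. If $|Z|\le d^3/2$, a given $g$ has a link
in $Z$ with probability at most $2d^22^{-j}<1$. So (L2) fails with probability at most
\[
(2ed)^{d^3/2}\,2^{d^3}\,(2d^22^{-j})^{d^3/2}\le(e/8)^{d^3/2}<1/2.\qedhere
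\]
\end{proof}

\begin{example}\label{ex:quadratic}
Take $d$ large enough that $3j^2\le d^2$, and put $K=3j^2d^2\le|U|$. The variants are
$T\cup U$. A nonempty set is a demand set if it has size at most $K$, has at most one
element of $T$, and contains a link of that element when there is one. Each demand set
belongs to $G+2S$ buyers. Thus $n=G=d^3(d+1)$.

\medskip\noindent\textbf{The deficiency.}
Let $Z$ be the set of variants missed by an identity submatrix. Every $g\in T\setminus Z$
has a buyer with $g\in D_b\subseteq Z\cup\{g\}$, and hence a link in $Z\cap U$. If
$|Z|\le d^3/2$, this contradicts (L2). Therefore $\delta(V)>1/(2(d+1))$.

\medskip\noindent\textbf{The response to a partition.}
We show that every $\sigma$ admits a set $A$ with $|A|\le G$, $\Gap_\sigma(A)=0$ and
$\Rev_\sigma(A)\le K$. Each block $P$ will get an \emph{owner} who attains $V_1(B,P)$, and
$A$ will be the set of owners. Each owner will demand at most $j$ variants outside the
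blocks she owns. We call these her \emph{strays}.

Call a block \emph{large} if it has more than $K/(j+1)$ variants. There are at most
$G(j+1)/K\le d^2$ large blocks. For each large block $P$, take a demand set $F$ maximizing
$|F\cap P|$. The owner of $P$ demands $F\cap P$ and, if this set has an element of $T$, one
of its links inside $F$.

Call each remaining block \emph{tied} if it meets $T$, and \emph{free} otherwise. Process
the tied blocks in any order. For a tied block $P$ choose $g_P\in P\cap T$.
\begin{itemize}
\item Suppose some link of $g_P$ lies in the union of the free blocks that have no owner
yet. Then a new buyer becomes the owner of $P$ and of the at most $j$ free blocks meeting
this link. She demands $g_P$, $P\cap U$ and all of these free blocks, which makes at most
$K$ variants. She has no strays.
\item Otherwise call $P$ \emph{stranded}. Its owner demands $g_P$, $P\cap U$ and one link of
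$g_P$, to be chosen below. This makes at most $K/(j+1)+j\le K$ variants.
\end{itemize}
In both cases the owner values $P$ at $|P\cap U|+1$, the largest possible value. Each free
block left over at the end gets an owner who demands exactly that block. Hence
$\Gap_\sigma(A)=0$.

We now choose the links for the stranded blocks. If the leftover free blocks contain at
least $d^3$ variants, then by (L1) fewer than $d^2$ blocks are stranded, and we choose their
links arbitrarily. Otherwise the other blocks contain at least $d^4/2$ elements of $U$, and
there are at most $d^2+d^3+jd^3\le(j+2)d^3$ of them. Mark the $2(j+2)d^2$ among them with
the most elements of $U$, or all of them if there are fewer. The marked blocks contain at
least $(2/d)(d^4/2)=d^3$ elements of $U$. By (L1), all but fewer than $d^2$ stranded blocks
can be given links inside the marked blocks. Choose the remaining links arbitrarily.

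The revenue from a block is at most the largest number of strays that one buyer has in it.
So each marked block yields at most $j$. Strays in unmarked blocks come from at most $d^2$
owners of large blocks and at most $d^2$ owners of stranded blocks. In either case
\[
\Rev_\sigma(A)\le2j(j+2)d^2+2jd^2\le3j^2d^2=K.
\]

\medskip\noindent\textbf{The equilibrium.}
On the path, every seller has at least two buyers with $|D_b|=K$ and earns $K$. No buyer can
obtain positive utility at such a seller. A seller who deviates to $\sigma$ receives exactly
the set $A$ above. All other buyers go to the other sellers, each of whom again has two
buyers with $|D_b|=K$. A buyer in $A$ gains nothing by leaving. A buyer outside $A$ gains
nothing by joining the deviator, since $\Gap_\sigma(A)=0$. The deviator earns at most $K$.
So this is an SPE for every $S\ge2$, with welfare $K/G\le3j^2/d^2$.
\end{example}

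Up to logarithmic factors, no market does worse than these two.

\begin{theorem}\label{thm:welfare}
Let $S\ge2$, $0<\delta\le\delta(V)$ and $\ell=\ln(e/\delta)$. Every SPE satisfies
\[
SW(\pi,f)\ \ge\ c\,\min\Bigl\{\frac{\delta^2}{\ell^6},\,\frac{\delta}{S\ell^3}\Bigr\}
\cdot\frac nG.
\]
\end{theorem}

\begin{proof}
Take $\varepsilon$ and $\eta$ from Theorem~\ref{thm:evasive}. We claim that
$\eta\ge c\delta/\ell^3$. This is clear if $\eta>1$. Otherwise
Theorem~\ref{thm:structure} gives $\delta\le5250\,\eta\ln^3(e/\eta)$. The right side is
$O(\sqrt\eta)$, so $\ln(e/\eta)=O(\ell)$, and substituting this back proves the claim. Since
$\eta$ equals $\sqrt{2\varepsilon}$ or $2S\varepsilon$, the theorem follows.
\end{proof}

Because no strategy profile has welfare above $n/G$, this is also a guarantee relative to
the optimal welfare.

\section{Monopoly versus Competition}\label{sec:versus}

\subsection{The worst equilibrium}

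For $S\ge2$ and $0<\delta<1$, let $\mathcal R_S(\delta)$ be the infimum of
$SW(\pi,f)/SW(\hat\pi)$ over all markets with $S$ sellers and $\delta(V)\ge\delta$, all
their SPEs $(\pi,f)$, and all revenue maximizing monopoly strategies $\hat\pi$.

\begin{theorem}\label{thm:main}
For all $S\ge2$ and $0<\delta<1$, with $\ell=\ln(e/\delta)$,
\[
c\,\min\Bigl\{\frac{\delta^2}{\ell^6},\,\frac{\delta}{S\ell^3}\Bigr\}
\ \le\ \mathcal R_S(\delta)\ \le\
C\,\min\Bigl\{\delta^2\ell^2,\,\frac\delta S\Bigr\}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:welfare} and \eqref{eq:monopoly}.

In Example~\ref{ex:linear} take $x=\lceil\delta G\rceil+1$ and let $G\to\infty$. The
deficiency is at least $\delta$, the welfare tends to $\delta/S$, and $SW(\hat\pi)\ge1/3$ by
\eqref{eq:monopoly}. Hence $\mathcal R_S(\delta)\le3\delta/S$.

If $\delta$ is below a suitable absolute constant $\delta_0$, use
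Example~\ref{ex:quadratic} with $d=\lfloor1/(2\delta)\rfloor-1$. The deficiency exceeds
$\delta$, and the ratio is at most $9j^2/d^2=O(\delta^2\ell^2)$. If $\delta\ge\delta_0$, the
bound $3\delta/S$ is already $O(\delta^2\ell^2)$.
\end{proof}

In particular, if $S$ is fixed and the ratio tends to $0$ along a sequence of markets, then
$\nu(V)/n\to1$. This condition is necessary but not sufficient. Adding $S$ buyers who demand
everything to an identity matrix leaves the deficiency at $0$, while
Lemma~\ref{lem:subgame}(a) then gives $SW\ge1/2$ in every SPE.

The guarantee can be applied without computing $\nu(V)$.

\begin{corollary}\label{cor:rank}
For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. If the number
of buyers, the rank of $V$, or the number of distinct nonzero columns of $V$ is at most
$(1-\delta)n$, then every SPE satisfies $SW(\pi,f)/SW(\hat\pi)\ge c_\delta/S$.
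\end{corollary}

\begin{proof}
Each of the three numbers is at least $\nu(V)$. Apply Theorem~\ref{thm:main}.
\end{proof}

For instance, take any market and give the good one more uniform binary attribute, which
sellers may use in their partitions and which affects no valuation. Every column of $V$ is
duplicated, so the corollary applies with $\delta=1/2$.

\subsection{The best equilibrium}

A large identity submatrix lets the sellers be punished when indifferent buyers stay away.
If those buyers attend, the same submatrix is a source of revenue. This yields a guarantee
with no assumption on the deficiency.

\begin{theorem}\label{thm:best}
Every market with $S\ge2$ sellers has a semi-pure SPE with $SW(\pi,f)\ge cn/(SG)$, and hence
with
\[
\frac{SW(\pi,f)}{SW(\hat\pi)}\ge\frac cS.
\]
The order $1/S$ cannot be improved, either here or in Corollary~\ref{cor:rank}.
\end{theorem}

\begin{proof}
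For each $\tau$, let $f(\tau)$ be an assignment that maximizes $\sum_s\Phi_{\tau_s}(A_s)$
and, subject to this, has as many buyers as possible at seller $1$. It maximizes the
potential, so it is a pure equilibrium. Every buyer outside $A_1$ has utility at least $1$.
Indeed, utilities are nonnegative integers, and by \eqref{eq:marginal} a buyer with utility
$0$ could be moved to seller $1$ without lowering the potential.

Let $\pi$ be any Nash equilibrium of the resulting finite game among the sellers, and put
$W=\E w(\tau)=SG\cdot SW(\pi,f)$. If $\delta(V)\ge1/2$, the result follows from
Theorem~\ref{thm:welfare}. So assume that $\nu=\nu(V)>n/2$.

Let $\sigma$ be a partition in which $\lfloor\nu/2\rfloor$ blocks are pairs of variants of a
largest identity submatrix. Pairing is the monopolist's familiar way to extract revenue from
such buyers \cite{Ghosh,Emek}. Let $(A'_t)=f(\sigma,\tau_{-1})$. Since buyers outside $A'_1$
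have utility at least $1$, and $f(\tau)$ maximizes the potential at $\tau$,
\[
|B\setminus A'_1|\le\sum_{t\ne1}\Phi_{\tau_t}(A'_t)\le w(\tau).
\]
A pair yields revenue at least $1$ if both of its buyers from the submatrix are in $A'_1$,
and different pairs have different buyers. So seller $1$ can earn at least
$\lfloor\nu/2\rfloor-W$ in expectation by deviating to $\sigma$. Her equilibrium revenue is
at most $W$, and therefore $W\ge(\nu-1)/4$. Also $W\ge1$, since some buyer has positive
demand. Together these give $W\ge\nu/5\ge n/10$, as required.

For tightness, take a single buyer who demands all $G$ variants. Every profile has welfare
$1/S$, the monopoly has welfare $1$, and the hypothesis of Corollary~\ref{cor:rank} holds
for large $G$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With binary valuations, a uniform prior and a fixed number of sellers, signalling
competition can destroy almost all welfare only when the valuation matrix contains a nearly
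spanning identity matrix. Even then, another equilibrium retains an $\Omega(1/S)$ share of
the monopoly welfare. We have determined the worst ratio as a function of the deficiency and
the number of sellers up to logarithmic factors. The exact powers of the logarithm remain
open, as does the right notion of deficiency for real valuations and general priors.

\end{document}
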